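# Monotone Denoisers Stabilize Deterministic Diffusion Sampling, with Worst-Case Error Amplification exp(Θ(√d))

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the deterministic DDIM sampler when the learned denoiser is accurate only in $L^2$ under the forward process. We prove that this accuracy controls the output as soon as the learned denoiser is monotone, a property shared by all exact denoisers. No Lipschitz bound or Jacobian accuracy is required of the learned denoiser. In dimension $d$, the error is amplified by at most $\exp(O(K+\sqrt{dK}))$ up to lower order factors, where $K$ is the accumulated Lipschitz constant of the exact denoiser. A matching construction shows that the factor $\exp(\Omega(\sqrt{dK}))$ is unavoidable, even for Gaussian data. For arbitrary bounded data we obtain a polynomial rate whose exponent depends only on the covering dimension of the support.

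## 1 Introduction

Diffusion models [1, 2] generate data by repeatedly applying a denoiser fitted by least squares, often through the deterministic DDIM sampler [3]. Training controls the error of the denoiser on noisy data, whereas the sampler evaluates the denoiser on its own iterates. This paper asks when accuracy on noisy data is enough.

Let $X\sim\mu$ be a random vector in $\mathbb R^d$ with finite second moment, and let $Z\sim N(0,I)$ be independent of $X$. For $t\ge0$, let $p_t$ be the density of $U_t=tX+Z$, and set
$$D_t(u)=\mathbb E[X\mid U_t=u],\qquad A_t(u)=\mathrm{Cov}(X\mid U_t=u).$$
Thus $1/t$ is the noise level and $D_t$ is the exact denoiser. Differentiation gives
$$\nabla\ln p_t(u)=tD_t(u)-u=-\mathbb E[Z\mid U_t=u],\qquad \nabla D_t=tA_t\succeq0. \tag{1}$$

Fix a grid $0=t_0<\dots<t_N=T$ with steps $h_n=t_{n+1}-t_n\le h$, and abbreviate $p_{t_n},D_{t_n},A_{t_n}$ to $p_n,D_n,A_n$. Given Borel maps $\hat D_n:\mathbb R^d\to\mathbb R^d$, DDIM in these coordinates is
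$$u_0=Z,\qquad u_{n+1}=u_n+h_n\hat D_n(u_n), \tag{2}$$
with output $u_N/T$. We write $\bar u_n$ for the iterates obtained from the same $Z$ with the exact denoisers. The learning error and the sampling error are measured by
$$\mathcal E=\sum_{n<N}h_n\|\hat D_n-D_n\|_{L^2(p_n)},\qquad \mathsf W(Y,Y')=\inf\mathbb E\big[|Y-Y'|\wedge1\big],$$
where the infimum is over couplings of the laws of $Y$ and $Y'$.

For stochastic samplers, $L^2$ accuracy under the densities $p_n$ suffices [4, 5]. For deterministic samplers it does not [6], and existing guarantees add one of three kinds of hypotheses.

- The derivatives of the learned field are also accurate [6, 7].
- The learned field has bounded derivatives [8, 9, 10, 11, 12], or at least a one-sided bound on how fast it separates nearby points [13, 14]. The sampler of [10] also uses stochastic corrector steps.
- The error is measured along the sampler's own iterates [15], which is not what training minimizes.

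We consider a shape constraint instead. A map $F$ is *monotone* if $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v$. By (1), the exact denoiser of every distribution is monotone, so imposing the constraint never excludes the truth. It holds for the denoiser of any fitted prior and for averages of such denoisers. Monotone neural denoisers are already used in imaging [17, 18].

The difficulty is that monotonicity bounds the Jacobian from the wrong side for Grönwall's inequality. It forces trajectories to separate, and puts no limit on how fast they do so.

The reason it nevertheless helps is as follows. If a monotone $\hat D_n$ overshoots $D_n$ at a point, it must also overshoot on a region lying ahead of that point. Informally,
$$|\hat D_n-D_n|(u_n)\ \lesssim\ |u_n-\bar u_n|+\big(\text{an average of }|\hat D_n-D_n|\text{ around }\bar u_n\big).$$
The radius of this average depends on the unknown distance $|u_n-\bar u_n|$. A maximal inequality controls all radii at once, under a law that we know.

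### 1.1 Main Contribution

Define
$$L_n=t_n\sup_u\|A_n(u)\|_{\rm op},\qquad K=\sum_{n<N}h_nL_n,\qquad \Xi=\frac12\sum_{n<N}h_n^2\sup_u\big(\operatorname{tr}A_n(u)+t_n^2\operatorname{tr}A_n(u)^2\big).$$
These quantities depend only on $\mu$ and the grid. The number $L_n$ is the Lipschitz constant of the exact denoiser, and $\Xi$ measures the discretization error. A condition on the conditional covariance is also the data assumption in [16].

For example, if $\mu$ is $1$-strongly log-concave, the Brascamp–Lieb inequality gives $A_t\preceq I/(1+t^2)$. For $h\le1$ this yields $K\le\frac12\ln(1+T^2)+h$ and $\Xi\le3dh$.

**Theorem 1.** *Suppose that every $\hat D_n$ is monotone, $\Xi\le1$, and $\mathcal E\le\varepsilon$ for some $\varepsilon\in(0,1]$. Then*
$$\big\|\,|u_N-\bar u_N|\wedge1\,\big\|_2\ \le\ \delta:=C\sqrt{d\big(d+\ln(N/\varepsilon)\big)}\;e^{2K+6\sqrt{dK}}\;\varepsilon,$$
*where $C$ is a universal constant. Moreover, $\mathsf W(u_N,U_T)\le\Xi+\delta$.*

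For $T\ge1$, it follows that $\mathsf W(u_N/T,X)\le\Xi+\delta+\sqrt d/T$. The discretization error $\Xi$ is not amplified.

The next theorem shows that the term $\sqrt{dK}$ in the exponent is necessary.

**Theorem 2.** *There is a universal $d_0$ with the following property. Let $d\ge d_0$ and $\mu=N(0,I)$, and take any grid with $h\le d^{-1/2}$ and $1\le K\le d$. For every $\Delta>0$ and every probability measure $\nu$ on $\mathbb R^d$, there are denoisers $\hat D_n$, each the gradient of a smooth convex function, such that*
$$\mathcal E\le\Delta\,e^{-\sqrt{dK}/100},$$
*and every coupling of $u_N$ with $Y\sim\nu$ satisfies $\mathbb P(|u_N-Y|\ge\Delta)\ge1/2$.*

Together, the two theorems determine the accuracy that a monotone denoiser needs, up to a constant in the exponent. Take Gaussian data, a uniform grid with $h=1/(100d)$ and $1\le K\le d$, and large $d$. Then $\mathcal E\le e^{-9\sqrt{dK}}$ guarantees $\mathsf W(u_N,U_T)\le0.04$, while $\mathcal E\le e^{-\sqrt{dK}/100}$ still allows $\mathsf W(u_N,U_T)\ge1/2$.

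For general data in the unit ball, $K$ can be of order $T^2$, and Theorem 1 then asks for an error exponentially small in $T^2$. A second argument shows that a polynomially small error is enough. Let $\mathcal N(r)$ be the number of balls of radius $r$ needed to cover the support of $\mu$.

**Theorem 3.** *Let $\mu$ be any distribution on the unit ball, let $T\ge2$ and $h\le T^{-4}$. Suppose that every $\hat D_n$ is continuous and monotone, and that $\mathcal E\le\varepsilon$ for some $\varepsilon\in(0,1]$. Then*
$$\mathsf W(u_N/T,X)\ \lesssim_d\ \frac1T+\sqrt{\varepsilon\,\mathcal N(1/T)\,(\ln T)^{d/2}}.$$
*In particular, if $\mathcal N(r)=O(r^{-d_*})$, then $\mathcal E\le T^{-(d_*+3)}$ gives sampling error $O(1/T)$.*

**Remark 1.** Monotonicity cannot simply be dropped. Choose $\hat D_0$ so that $u_1$ is $\bar u_1$ rounded to a fine lattice. This makes $\mathcal E$ arbitrarily small, and the later denoisers can then be changed on null sets to produce any output.

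The truncation in $\mathsf W$ is also needed. For Gaussian data in dimension one, adding $\eta e^{u}$ to the exact denoisers preserves monotonicity and gives $\mathcal E=O(\eta)$, but makes $\mathbb E|u_2|$ infinite.

**Remark 2.** Suppose only that $\langle\hat D_n(u)-\hat D_n(v),u-v\rangle\ge-\kappa_n|u-v|^2$ with $\kappa_n\ge0$. Then Theorem 1 holds, with the same proof, after replacing $K$ by $K+\sum_nh_n\kappa_n$.

These results add to earlier work in two ways.

- To our knowledge, Theorems 1 and 3 are the first rates for the unmodified deterministic sampler that use only the forward $L^2$ error and place no upper bound, pointwise or on average, on the Jacobian of the learned field or on its error. Grönwall bounds such as those in [8, 9] are exponential in the accumulated Lipschitz constant of the learned field. In Theorem 1 that constant may be infinite.

- We find the sharp order of the dimension dependence in the exponent. Maximal functions were brought into the quantitative stability theory of rough flows by Crippa and De Lellis [19], and Lions and Seeger [20] study the well-posedness of expansive flows. Bounding a monotone map by its local averages is classical [21]. To obtain $\sqrt d$, we use shifted Gaussian averages with a tunable width, and pay for the shift by a change of measure as in Wang's Harnack inequality [22]. The lower bound is a multiscale construction in which each scale triggers the next.

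Sections 2 and 3 prove Theorems 1 and 2, and Section 4 lists open questions. Theorem 3 is proved in Appendix A and the lemmas in Appendix B.

### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $\lambda$ for Lebesgue measure, and $\varphi$ for the standard Gaussian density. For a random variable, $\|\cdot\|_q$ is its $L^q$ norm. The letter $C$ denotes universal constants that may change between occurrences. The relation $a\lesssim_d b$ means that $a\le C_db$ for a constant depending only on $d$. Finally, $a\wedge b$ is the smaller of $a$ and $b$.

## 2 Proof of Theorem 1

The proof compares $u_n$ with $\bar u_n$. It rests on two lemmas, both proved in Appendix B. The first transfers bounds under $p_n$ to the exact iterates. Its proof tracks a density ratio along the trajectory, as in [6].

**Lemma 1.** *For every $n\le N$, the iterate $\bar u_n$ has a density $\bar p_n$, and $\bar p_n\le e^{\Xi}p_n$ everywhere.*

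The second lemma bounds a field at an arbitrary point by a square integrable function evaluated at any nearby point.

**Lemma 2.** *Let $p=p_t$ for some $t\ge0$. Let $F\in L^2(p)$ be a Borel vector field such that, for some $L\ge0$,*
$$\langle F(y)-F(u),y-u\rangle\ge-L|y-u|^2\quad\text{for all }u,y. \tag{3}$$
*Then there is a function $H\ge0$ with $\|H\|_{L^2(p)}\le C\|F\|_{L^2(p)}$ and the following property. For every $k\ge1$ and all $u,w$ with $|u-w|\,\big(\sqrt d+|\nabla\ln p(w)|\big)\le1/8$,*
$$|F(u)|\le L\Big(1+\frac d{k^2}\Big)|u-w|+C\sqrt d\,e^{7k^2}H(w). \tag{4}$$

The parameter $k$ trades a factor paid at every step against a factor paid once.

### 2.1 Propagation of the error

Put $F_n=\hat D_n-D_n$. Since $\hat D_n$ is monotone and $D_n$ is $L_n$-Lipschitz, $F_n$ satisfies (3) with $L=L_n$. Let $H_n$ be the function given by Lemma 2, and write
$$r_n=|u_n-\bar u_n|,\qquad g_n=|\nabla\ln p_n(\bar u_n)|.$$
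Whenever $r_n(\sqrt d+g_n)\le1/8$, equations (2) and (4) give
$$
\begin{aligned}
r_{n+1}&\le(1+h_nL_n)r_n+h_n|F_n(u_n)|\\
&\le\big(1+(2+d/k^2)h_nL_n\big)r_n+C\sqrt d\,e^{7k^2}h_nH_n(\bar u_n).
\end{aligned}\tag{5}
$$
With the same constant $C$, define
$$R=C\sqrt d\,\exp\big(7k^2+(2+d/k^2)K\big)\sum_{n<N}h_nH_n(\bar u_n).$$
Since $r_0=0$, induction on $n$ in (5) shows that
$$R\,\big(\sqrt d+\max_{n<N}g_n\big)\le1/8\quad\Longrightarrow\quad r_n\le R\ \text{ for all }n\le N. \tag{6}$$

Choose $k^2=1+\sqrt{dK/7}$, so that $7k^2+dK/k^2\le7+6\sqrt{dK}$. Lemmas 1 and 2, together with $\Xi\le1$, give $\|H_n(\bar u_n)\|_2\le C\|F_n\|_{L^2(p_n)}$. By Minkowski's inequality,
$$\|R\|_2\le C\sqrt d\,e^{2K+6\sqrt{dK}}\,\varepsilon. \tag{7}$$

### 2.2 Removing the localization

By (1) and Jensen's inequality,
$$\mathbb E\,e^{|\nabla\ln p_t(U_t)|^2/4}\le\mathbb E\,e^{|Z|^2/4}=2^{d/2}.$$
Set $\beta=3\sqrt{d+\ln(N/\varepsilon)}$. Lemma 1 and a union bound give
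$$\mathbb P\Big(\max_{n<N}g_n>\beta\Big)\le N\,e\,2^{d/2}e^{-\beta^2/4}\le\varepsilon^2.$$

Suppose that $\max_ng_n\le\beta$. If $R\le1/(16\beta)$, then $r_N\le R$ by (6). Otherwise $1<16\beta R$. In all cases, therefore,
$$r_N\wedge1\le16\beta R+\mathbf 1\{\max_ng_n>\beta\}.$$
Taking $L^2$ norms and using (7) proves the first claim of Theorem 1.

By Lemma 1, the total variation distance between $\bar u_N$ and $U_T$ is at most $1-e^{-\Xi}\le\Xi$. The second claim follows from the triangle inequality for $\mathsf W$. ∎

## 3 Proof of Theorem 2

The construction first pulls the iterates slightly toward a very fine random point set. This is cheap, and it puts the iterates in a region of exponentially small probability. Inside that region the denoiser can make errors at almost no cost. We use these errors to pull the iterates toward a point set twice as coarse, and repeat.

### 3.1 Construction

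For Gaussian data, $D_n(u)=L_nu$ with $L_n=t_n/(1+t_n^2)\le1/2$. Define
$$c_0=1,\qquad c_{n+1}=(1+h_nL_n)c_n,\qquad\alpha_n=\frac{h_nL_n}{1+h_nL_n}.$$
We take denoisers of the form
$$\hat D_n(u)=L_n\big(u+c_nv_n(u/c_n)\big).$$
The normalized iterates $x_n=u_n/c_n$ then satisfy
$$x_{n+1}=x_n+\alpha_nv_n(x_n). \tag{8}$$

**Parameters.** Set
$$S=\sqrt{dK},\quad m=\lfloor d/2\rfloor,\quad\theta=\frac1{16}\sqrt{K/d},\quad\ell=36\theta,\quad J=\Big\lfloor\frac K{4\ell}\Big\rfloor=\lfloor S/9\rfloor.$$
For large $d$ we have $m\ge2$, $J\ge2$, $\theta\le1/16$ and $m\theta\ge S/48$.

The assumptions on the grid give $\alpha_n\le\ell$ and $\sum_n\alpha_n\ge K/2\ge2\ell J$. We can therefore divide an initial segment of the steps into consecutive *stages* $0,\dots,J-1$, so that the $\alpha_n$ in each stage sum to a number in $[\ell,2\ell]$. After the last stage we put $v_n=0$.

**Point sets.** Fix two disjoint blocks of $m$ coordinates. Let $x^{[j]}\in\mathbb R^m$ be the first block of $x$ for odd $j$, and the second block for even $j$. For $1\le j\le J$, put
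$$\rho_j=2^{j-J}\,\frac{\Delta}{3\theta c_N}.$$
Let $\Lambda_1,\dots,\Lambda_J$ be homogeneous Poisson processes in $\mathbb R^m$, independent of each other and of $Z$. Their intensities are chosen so that a ball of radius $\rho_j$ contains on average one point of $\Lambda_j$.

Let $\pi_j(x)$ be the point of $\Lambda_j$ nearest to $x^{[j]}$, with ties broken lexicographically. Let $w_j(x)\in\mathbb R^d$ equal $\pi_j(x)-x^{[j]}$ on the block of $x^{[j]}$, and zero elsewhere. Define
$$q_j(x)=|w_j(x)|^2/\rho_j^2.$$
For fixed $x$, the variable $q_j(x)^{m/2}$ is standard exponential. Hence
$$
\begin{aligned}
\mathbb P\big(q_j(x)<1-2\theta\big)&\le(1-2\theta)^{m/2}\le e^{-m\theta},\\
\mathbb P\big(q_j(x)>1+2\theta\big)&=\exp\big(-(1+2\theta)^{m/2}\big)\le e^{-m\theta},
\end{aligned}\tag{9}
$$
and $\mathbb E\,q_j(x)=\Gamma(1+2/m)\le1$.

**The fields.** In stage $0$, let $v_n=w_1$. In stage $j\ge1$, let
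$$v_n=\Big(w_j+\frac14w_{j+1}\Big)\,\mathbf 1\{q_j+q_{j+1}<2-4\theta\}. \tag{10}$$

We check that $x+v_n(x)$ is everywhere a subgradient of a finite convex function. In stage $j\ge1$, take the maximum of $|x|^2/2$ and the functions
$$\frac12|x|^2-\frac12|x^{[j]}-a|^2-\frac18|x^{[j+1]}-a'|^2+(1-2\theta)\rho_j^2,\qquad a\in\Lambda_j,\ a'\in\Lambda_{j+1}.$$
Each of these is convex because the two blocks are disjoint. Their maximum over $(a,a')$ is attained at $(\pi_j(x),\pi_{j+1}(x))$ and equals
$$\frac12|x|^2+\frac{\rho_j^2}2\big(2-4\theta-q_j(x)-q_{j+1}(x)\big).$$
Thus $x+v_n(x)$ is the gradient of a function attaining the overall maximum at $x$, and so it is a subgradient of that maximum. In stage $0$, use the maximum of $\frac12|x|^2-\frac12|x^{[1]}-a|^2$ over $a\in\Lambda_1$.

After rescaling, each $\hat D_n$ is also a subgradient selection of a finite convex function.

### 3.2 The learning error is small

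Fix $x$ and average over the point sets. In stage $0$,
$$\mathbb E|v_n(x)|^2\le\rho_1^2=4^{1-J}\rho_J^2.$$
In stage $j\ge1$, the indicator in (10) can be nonzero only if $q_j$ or $q_{j+1}$ is below $1-2\theta$. By (9), this has probability at most $2e^{-m\theta}$. When the indicator is nonzero,
$$|v_n(x)|^2\le\rho_j^2(q_j+q_{j+1})\le2\rho_j^2\le\rho_J^2/2.$$
Therefore $\mathbb E|v_n(x)|^2\le\rho_J^2e^{-m\theta}$.

These bounds hold for every $x$. Since $h_nL_nc_n=c_{n+1}-c_n$, Fubini's theorem and Jensen's inequality give
$$\mathbb E\,\mathcal E\le c_N\rho_J\max\{2^{1-J},e^{-m\theta/2}\}\le\frac{\Delta}{3\theta}\cdot4e^{-S/96}\le22\,S\,e^{-S/96}\Delta. \tag{11}$$
The last step uses $1/\theta\le16S$, which holds because $K\ge1$.

### 3.3 The sampling error is large

Call stage $j$ *good* if $q_{j+1}\le1+2\theta$ at the iterate with which the stage begins. That iterate depends only on $Z,\Lambda_1,\dots,\Lambda_j$, so it is independent of $\Lambda_{j+1}$. By (9), all stages are good with probability at least $1-Je^{-m\theta}$.

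On this event we claim that, for each $j$,
$$q_{j+1}\le1-8\theta\quad\text{at the end of stage }j. \tag{12}$$

Moving a block a fraction $\alpha\in[0,1]$ of the way toward its nearest point multiplies the corresponding $q$ by at most $(1-\alpha)^2$. In stage $0$, this happens to $q_1$ with fraction $\alpha_n$ at every step.

For $j\ge1$, assume (12) for the preceding stage. Then $q_j+q_{j+1}\le2-6\theta$ at the start of stage $j$, so the indicator in (10) equals one. A step of (8) increases neither $q_j$ nor $q_{j+1}$, so the indicator remains one throughout the stage. Each step thus multiplies $q_{j+1}$ by at most $(1-\alpha_n/4)^2$.

In both cases, at the end of the stage,
$$q_{j+1}\le(1+2\theta)e^{-\ell/2}\le e^{-16\theta}\le1-8\theta,$$
where we used $8\theta\le1/2$. This proves (12).

Given the point sets, define
$$P=\mathbb P\big(q_J(x_N)>1-8\theta\big)+\nu\{y:q_J(y/c_N)<1-2\theta\}.$$
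By (9) and (12), $\mathbb EP\le(J+1)e^{-S/48}$. Markov's inequality provides a realization of the point sets for which both $P$ and $\mathcal E$ are at most three times their expectations. Since $S\ge\sqrt d$, for large $d$ this realization satisfies
$$P<1/2,\qquad\mathcal E<\Delta e^{-S/100}.$$

The function $\rho_J\sqrt{q_J}$ is $1$-Lipschitz. Under any coupling of $u_N$ with $Y\sim\nu$, with probability at least $1-P$,
$$|u_N-Y|\ge c_N\rho_J\big(\sqrt{1-2\theta}-\sqrt{1-8\theta}\big)>3\theta c_N\rho_J=\Delta.$$

### 3.4 Smoothing

Convolve each $\hat D_n$ with a smooth probability density supported in $B(0,\eta)$. The result is the gradient of a smooth convex function.

The original $\hat D_n$ has at most linear growth. As a subgradient selection, it is continuous almost everywhere. Hence the learning error converges to its original value as $\eta\to0$, by dominated convergence.

By monotonicity, the original step maps $u\mapsto u+h_n\hat D_n(u)$ do not decrease distances. Their inverses are therefore Lipschitz on their ranges, and preimages of null sets are null. So, almost surely, every original iterate $u_n$ is a continuity point of $\hat D_n$. Induction on $n$ shows that the smoothed iterates converge almost surely to the original ones.

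The final inequalities of Section 3.3 are strict and uniform over couplings. They therefore give the conclusion of Theorem 2 for all sufficiently small $\eta$. ∎

## 4 Future directions

Theorems 1 and 2 determine the logarithm of the worst-case amplification up to a constant factor. We have not optimized the constants $6$ and $1/100$, and the leading constant remains open. We also do not claim that the exponent $d_*+3$ in Theorem 3 is optimal.

The denoisers in Theorem 2 are built from a very large number of quadratic pieces. It would be useful to know whether monotone denoisers computed by networks of polynomial size can amplify errors as much.

Finally, Theorem 1 concerns a sampler with no randomness after initialization, while stochastic samplers need only polynomial accuracy [4, 5]. How much injected noise is needed to reach polynomial accuracy with a monotone denoiser is open.

## References

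[1] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[2] Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[3] J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.

[4] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

[5] G. Li, Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959.

[6] G. Li, Y. Wei, Y. Chen, Y. Chi. Towards faster non-asymptotic convergence for diffusion-based generative models. arXiv:2306.09251.

[7] J. Liang, Z. Huang, Y. Chen. Low-dimensional adaptation of diffusion models: convergence in total variation. arXiv:2501.12982.

[8] M. Albergo, E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. ICLR, 2023.

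[9] J. Benton, G. Deligiannidis, A. Doucet. Error bounds for flow matching methods. TMLR, 2024.

[10] S. Chen, S. Chewi, H. Lee, Y. Li, J. Lu, A. Salim. The probability flow ODE is provably fast. NeurIPS, 2023.

[11] D. Z. Huang, J. Huang, Z. Lin. Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730.

[12] R. Li, Q. Di, Q. Gu. Unified convergence analysis for score-based diffusion models with deterministic samplers. arXiv:2410.14237.

[13] Optimal rates for distribution learning with flow matching on compact domains. arXiv:2612.24225.

[14] Conditional flow matching: statistical guarantees and stability of generation. arXiv:2612.42058.

[15] X. Gao, L. Zhu. Convergence analysis for general probability flow ODEs of diffusion models in Wasserstein distances. AISTATS, 2025.

[16] E. Vardanyan, A. Dalalyan. Wasserstein guarantees for DDIM with randomized score estimators. arXiv:2612.49447.

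[17] J.-C. Pesquet, A. Repetti, M. Terris, Y. Wiaux. Learning maximally monotone operators for image recovery. SIAM J. Imaging Sci., 2021.

[18] Z. Fang, S. Buchanan, J. Sulam. What's in a prior? Learned proximal networks for inverse problems. ICLR, 2024.

[19] G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. J. Reine Angew. Math., 2008.

[20] P.-L. Lions, B. Seeger. Transport equations and flows with one-sided Lipschitz velocity fields. Arch. Ration. Mech. Anal., 2024.

[21] G. Alberti, L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z., 1999.

[22] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. Probab. Theory Related Fields, 1997.

[23] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

[24] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.

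[25] J. Jiao, W. Gao, Y. Han. The nearest neighbor information estimator is adaptively near minimax rate-optimal. NeurIPS, 2018.

## Appendix A. Proof of Theorem 3

We use two known results.

- **Minty's theorem** [24]. If $F:\mathbb R^d\to\mathbb R^d$ is continuous and monotone, then $I+F$ is a bijection with a $1$-Lipschitz inverse.

- **The Hardy–Littlewood inequality for measures** (see, e.g., [25, Lemma 3]). For a finite Borel measure $\omega$ on $\mathbb R^d$, let $M\omega(z)=\sup_{0<r\le2}\omega(B(z,r))/\lambda(B(z,r))$. Then $\lambda\{M\omega>a\}\lesssim_d\omega(\mathbb R^d)/a$ for all $a>0$.

Since $|X|\le1$, both $\operatorname{tr}A_n$ and $\operatorname{tr}A_n^2$ are at most one. Hence $\Xi\le hT(1+T^2)/2\le1/T$.

**The exact output is the learned output of a nearby seed.** Let $\Psi_n$ be the map $u_0\mapsto u_n$ defined by (2). By Minty's theorem, it is a homeomorphism with a $1$-Lipschitz inverse. Put $z_n=\Psi_n^{-1}(\bar u_n)$. Then $z_0=Z$, and
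$$z_n=\Psi_{n+1}^{-1}\big(\bar u_n+h_n\hat D_n(\bar u_n)\big),\qquad z_{n+1}=\Psi_{n+1}^{-1}\big(\bar u_n+h_nD_n(\bar u_n)\big).$$
Thus $|z_{n+1}-z_n|\le h_n|\hat D_n-D_n|(\bar u_n)$, and Lemma 1 gives
$$\mathbb E|z_N-Z|\le e\,\varepsilon. \tag{13}$$

**Most seeds are not too sensitive.** Write $\Psi=\Psi_N$. Let $\Omega$ be the set of points within distance $\sqrt d+\sqrt{2\ln T}$ of $T\cdot\operatorname{supp}\mu$, and let $\Omega^+$ be its closed $2$-neighborhood. Gaussian concentration, Lemma 1 and a covering of the support give
$$\mathbb P(\bar u_N\notin\Omega)\le e/T,\qquad\lambda(\Omega^+)\lesssim_dV:=\mathcal N(1/T)(2\ln T)^{d/2}. \tag{14}$$

Define the finite measure $\omega(E)=\lambda(\Psi(E)\cap\Omega^+)$. We claim that, if $\Psi(y)\in\Omega$ and $0<r=|y-z|\le1$, then
$$|\Psi(y)-\Psi(z)|\wedge1\ \lesssim_d\ r\,M\omega(z). \tag{15}$$

Let $l$ denote the left side. Follow the image of the segment from $y$ to $z$ until it first reaches distance $l$ from $\Psi(y)$. Consider the $r$-neighborhood of this piece of curve. It lies in $\Omega^+$ because $l,r\le1$. It lies in $\Psi(B(z,2r))$ because $\Psi^{-1}$ is $1$-Lipschitz.

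Every hyperplane that meets the chord of the curve at a right angle also meets the curve. Its intersection with the neighborhood therefore contains a $(d-1)$-dimensional ball of radius $r$. By Fubini's theorem, $lr^{d-1}\lesssim_d\omega(B(z,2r))$. Dividing by $r^{d-1}$ proves (15).

**Conclusion.** Fix $\eta\in(0,1]$, and apply (15) with $y=z_N$ and $z=Z$. If $|u_N-\bar u_N|\ge1$, then at least one of the following holds:

- $\bar u_N\notin\Omega$;
- $|z_N-Z|>\eta$;
- $M\omega(Z)>c_d/\eta$, where $c_d>0$ depends only on $d$.

The density of $Z$ is at most one. So (13), (14) and the maximal inequality give
$$\mathbb P(|u_N-\bar u_N|\ge1)\lesssim_d\frac1T+\frac\varepsilon\eta+\eta V.$$
Since $V\ge1$, we may take $\eta=\sqrt{\varepsilon/V}$. The theorem now follows from
$$\mathsf W(u_N/T,X)\le\mathbb P(|u_N-\bar u_N|\ge1)+\frac1T+\Xi+\frac{\sqrt d}T.\qquad∎$$

## Appendix B. Proof of lemmas

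### B.1 Proof of Lemma 1

The map $u\mapsto u+h_nD_n(u)$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism. Fix $u$, and write $t=t_n$, $D=D_n(u)$, $A=A_n(u)$ and $u'=u+h_nD$.

The change of variables formula and the inequality $\ln(1+x)\ge x-x^2/2$ for $x\ge0$ give
$$\ln\frac{\bar p_{n+1}(u')}{\bar p_n(u)}=-\ln\det(I+h_ntA)\le-h_nt\operatorname{tr}A+\frac{h_n^2t^2}2\operatorname{tr}A^2.$$

On the other hand, $u'-t_{n+1}x=(u-tx)-h_n(x-D)$. Hence
$$\frac{p_{n+1}(u')}{p_n(u)}=\mathbb E\Big[\exp\Big(h_n\langle u-tX,X-D\rangle-\frac{h_n^2}2|X-D|^2\Big)\,\Big|\,U_t=u\Big].$$
By Jensen's inequality, the logarithm of this ratio is at least $-(h_nt+h_n^2/2)\operatorname{tr}A$.

Subtracting the two bounds gives
$$\ln\frac{\bar p_{n+1}}{p_{n+1}}(u')\le\ln\frac{\bar p_n}{p_n}(u)+\frac{h_n^2}2\big(\operatorname{tr}A+t^2\operatorname{tr}A^2\big).$$
Since $\bar p_0=p_0=\varphi$, the lemma follows by induction. ∎

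### B.2 Proof of Lemma 2

Let $G\sim N(0,I)$. We use Stein's maximal theorem for symmetric diffusion semigroups [23, Chapter III], applied to the heat semigroup. It states that, for $q>1$,
$$\Big\|\sup_{s>0}\mathbb E|\psi(\cdot+sG)|\Big\|_{L^q(\lambda)}\le C_q\|\psi\|_{L^q(\lambda)},$$
where $C_q$ does not depend on the dimension.

Define
$$f=|F|\sqrt p,\qquad f^*(w)=\sup_{s>0}\big(\mathbb Ef(w+sG)^{3/2}\big)^{2/3},\qquad H=f^*/\sqrt p.$$
Stein's theorem with $\psi=f^{3/2}$ and $q=4/3$ gives
$$\|H\|_{L^2(p)}=\|f^*\|_{L^2(\lambda)}\le C\|f\|_{L^2(\lambda)}=C\|F\|_{L^2(p)}.$$

It remains to prove (4). We may assume $F(u)\ne0$. Put $g=\nabla\ln p(w)$, and take any $r>0$ with $|u-w|\le r$ and $r(\sqrt d+|g|)\le1/8$. It suffices to prove (4) with $r$ in place of $|u-w|$, and then take the infimum over $r$.

**Averaging ahead of $u$.** Set
$$\xi=\frac{F(u)}{|F(u)|},\qquad s=\frac rk,\qquad y=u+r\xi+sG.$$
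By (3), $\langle F(u),y-u\rangle\le|F(y)|\,|y-u|+L|y-u|^2$. Take expectations, divide by $r$, and use $|y-u|\le r(1+|G|)$. This gives
$$|F(u)|\le Lr\Big(1+\frac d{k^2}\Big)+\mathbb E\big[|F(y)|(1+|G|)\big]. \tag{16}$$

**Inserting the weight.** Write $y=w+s(b+G)$, where $b=(u-w+r\xi)/s$ satisfies $|b|\le2k$. By (1) and Jensen's inequality, for every fixed $y$,
$$\frac{p(y)}{p(w)}=\mathbb E\big[e^{-\langle Z,y-w\rangle-|y-w|^2/2}\mid U_t=w\big]\ge e^{\langle g,y-w\rangle-|y-w|^2/2}.$$
Therefore $|F(y)|(1+|G|)\le f(y)\,W/\sqrt{p(w)}$, where
$$W=(1+|G|)\exp\Big(-\frac s2\langle g,b+G\rangle+\frac{s^2}4|b+G|^2\Big).$$

We have $s|b|\le2r$, $r|g|\le1/8$ and $s^2\le r^2\le1/(64d)$. It follows that
$$W\le2\,(1+|G|)\cdot e^{-s\langle g,G\rangle/2}\cdot e^{|G|^2/(128d)}.$$
The three random factors have $L^{18}$ norms at most $C\sqrt d$, $C$ and $C$, respectively. Hölder's inequality gives $\|W\|_6\le C\sqrt d$.

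**Recentering at $w$.** Let
$$Q=\frac{\varphi(G)}{\varphi(b+G)}=e^{\langle b,G\rangle+|b|^2/2}.$$
Then $\mathbb E[f(y)^{3/2}Q^{-1}]=\mathbb Ef(w+sG)^{3/2}$ and $\mathbb EQ^4=e^{10|b|^2}\le e^{40k^2}$. Hölder's inequality, followed by Cauchy–Schwarz, yields
$$
\begin{aligned}
\mathbb E[f(y)W]&\le\big(\mathbb E[f(y)^{3/2}Q^{-1}]\big)^{2/3}\big(\mathbb E[Q^2W^3]\big)^{1/3}\\
&\le f^*(w)\,(\mathbb EQ^4)^{1/6}\,\|W\|_6\\
&\le C\sqrt d\,e^{7k^2}f^*(w).
\end{aligned}
$$
Dividing by $\sqrt{p(w)}$ and substituting into (16) proves (4). ∎
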